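# the sample cost of short reasoning traces on randomly ordered de bruijn graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We measure what it costs to learn long reasoning traces from short ones in the De Bruijn model of Nadgir, Balasubramanian and Chaudhari. Their theorems show that, for a chosen ordering of contexts, few and short traces cover every edge. Their experiments use a random ordering and random traces. We analyze this random setting for a fixed context length $c\ge3$, fixed numbers of start and answer nodes, and vocabulary size $V\to\infty$. A typical trace has length about $V$. Suppose training traces are sampled uniformly up to length $\alpha V$, where $0<\alpha\le1$. A learner that composes the edges it has seen needs $V^{\gamma+o(1)}$ samples to reproduce most traces, where
$$\gamma=\max\{c-1+\alpha,\ (c-1)(\alpha-\ln\alpha)\}.$$
The second term is a lower bound for every learner. Traces of length $O(\log V)$ cover every edge, yet no learner succeeds with polynomially many random traces of length $o(V)$. Moderately short traces help, since they bring $\gamma$ below its value $c$ on the test distribution. Mixing two length cutoffs brings the exponent arbitrarily close to $c-1$, which no learner can beat with any choice of cutoffs.

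## 1 introduction

A model that learns local transitions can combine them into reasoning that it has never seen. Nadgir et al. (2026) formalize this by treating reasoning traces as paths in an acyclic subgraph of the De Bruijn graph $B(V,c)$. For a suitable ordering of the nodes, they prove that $V^c(V+1)/2$ traces suffice to cover all edges. They also prove that traces of length $2c+1$ suffice, although the longest trace has length $\Omega(cV)$.

These theorems assume that someone picks the ordering and the traces. In their transformer experiments, both are random, and two findings go beyond the theorems. The number of samples grows as a sublinear power of the number of edges $|E|$. The required training length grows linearly with the longest trace, instead of becoming negligible.

We ask how few and how short the training traces can be in this random setting. Throughout, $c\ge3$ and the numbers of start and answer nodes are fixed, and $V\to\infty$.

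**1. The sample complexity of composing edges is a power law set by the training length.** We find its exponent for every length cutoff proportional to $V$. Without a cutoff, the sample complexity is $|E|^{c/(c+1)+o(1)}$. A suitable cutoff lowers it by a polynomial factor, even though almost every test trace is then longer than every training trace.

**2. No learner generalizes from much shorter traces with polynomially many samples.** Traces of logarithmic length still cover all edges. But if samples are drawn uniformly up to a vanishing fraction of the maximum length, every learner needs superpolynomially many. The bound is information-theoretic, so it applies to transformers of any size.

**3. Two training lengths attain the optimal exponent.** A mixture of short and unrestricted traces needs only $V^{c-1+\varepsilon}$ samples. Every learner fails with $V^{c-1-\varepsilon}$ samples, whatever cutoffs are used.

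| training cutoff, for $c=3$ | exponent for composing edges | lower bound for all learners |
|---|---|---|
| none | $3$ | $2.5$ |
| $\approx0.464\,V$ | $\approx2.464$ | $\approx2.464$ |
| $0.1\,V$ | $\approx4.805$ | $\approx4.805$ |
| $o(V)$ | infinite | infinite |
| two suitable cutoffs | at most $2+\varepsilon$ | $2$ |

## 2 the sample complexity of composing edges is a power law set by the training length

The nodes of $B(V,c)$ are the words of length $c$ over $V$ tokens. An edge drops the first token and appends a new one. Let $\pi$ be a uniformly random ordering of the nodes. The first $S$ are *start* nodes, the last $N$ are *answer* nodes, and the others are *inner*.

A *trace* is a path that increases in $\pi$ and runs from a start node through inner nodes to an answer node. Its *length* is its number of inner nodes, which is one less than its number of edges. The DAG $D_\pi$ is the union of all traces. Write $P_{\rm tot}$ for the number of traces and $L_{\max}$ for their maximum length. Write $L_{\rm cover}$ for the least $L$ such that traces of length at most $L$ cover the edge set $E$ of $D_\pi$.

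A *sample with cutoff* $L\le\infty$ is a uniformly random trace of length at most $L$, or a blank if there is none. The training set consists of $n$ samples, independent given $\pi$, with cutoffs fixed in advance.

A *learner* is any rule, possibly randomized, that turns the training set into a distribution on token strings. It may know the model and the start and answer nodes. As in Nadgir et al. (2026), its *path coverage* is the fraction of all traces to which it gives probability above $0.1/P_{\rm tot}$. It *succeeds* if its coverage tends to $1$ in probability, and *fails* if its coverage tends to $0$ in probability.

The *edge learner* outputs the uniform distribution on the traces whose edges all occur in the training set. It never produces an invalid trace.

All statements below assume that $c\ge3$, $S$, $N$ and $\varepsilon>0$ are fixed and $V\to\infty$. Their proofs are in Appendix A.

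**Theorem 1.** *Let all samples have cutoff $L$, where $\min(L/V,1)\to\alpha\in(0,1]$. Put*
$$\gamma(\alpha)=\max\{c-1+\alpha,\ (c-1)(\alpha-\ln\alpha)\}.$$
*The edge learner succeeds if $n\ge V^{\gamma(\alpha)+\varepsilon}$ and fails if $n\le V^{\gamma(\alpha)-\varepsilon}$.*

**Proposition 2.** *With probability tending to one, all but a vanishing fraction of traces have length $(1+o(1))V$, and*
$$|E|=(\tfrac12+o(1))V^{c+1},\qquad L_{\max}\le3V,\qquad L_{\rm cover}=O(\log V).$$

The two terms of $\gamma$ have different sources. Think of $\pi$ as spreading the nodes over a time interval $[0,V]$. A test trace takes steps at rate $1$, and a training trace takes them at rate $\alpha$.

The first term comes from long steps. Somewhere a test trace jumps ahead by about $\ln V$. A training trace uses that edge with probability about $V^{-(c-1)}e^{-\alpha\ln V}$. Shorter traces take longer steps, so they find these edges sooner.

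The second term comes from the opening of the trace. Until time about $\Lambda=(c-1)\ln V$, the only way to reach a node of the test trace is to copy its whole prefix. A training trace does this with probability about $\alpha^\Lambda e^{-\alpha\Lambda}$. Here shorter traces are at a disadvantage.

The terms balance at the unique root $\alpha_c\in(0,1)$ of $(c-1)(\alpha-1-\ln\alpha)=\alpha$. This is the best single cutoff for the edge learner. For example, $\alpha_3\approx0.464$ and $\alpha_4\approx0.52$.

## 3 no learner generalizes from much shorter traces with polynomially many samples

A learner could try to infer edges that it has not seen. The next theorem limits what this can achieve.

**Theorem 3.** *Let all samples have cutoff $L$.*

1. *If $\min(L/V,1)\to\alpha\in(0,1]$, then every learner fails when $n\le V^{\beta(\alpha)-\varepsilon}$, where*
$$\beta(\alpha)=\max\{c-1+\alpha/2,\ (c-1)(\alpha-\ln\alpha)\}.$$
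2. *If $L=o(V)$, then every learner fails when $n$ is bounded by a polynomial in $V$.*

For $\alpha\le\alpha_c$ we have $\beta=\gamma$. In this range the edge learner has the optimal exponent among all learners.

The idea is that a typical test trace contains a node missing from the data. That node could be moved so early in the ordering that no trace reaches it. The move does not lower the likelihood of the data, and there are many more such positions than useful ones. A learner that bets on the node therefore wastes most of its bet.

**Remark (Does a short cover imply length generalization?).** Proposition 2 extends the conclusion $L_{\rm cover}/L_{\max}\to0$ of Nadgir et al. to random orderings. Theorem 3 shows that uniform sampling cannot exploit it efficiently. With a single cutoff, polynomially many samples can buy any constant factor of length generalization, but no unbounded factor. This agrees with the linear growth of training length in their experiments.

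## 4 two training lengths attain the optimal exponent

The two obstacles in Theorem 1 occur in different places. Unrestricted traces can supply the beginning and end of a test trace, while short traces supply the long steps in between.

**Theorem 4.** *Let $0<\varepsilon<1$.*

1. *The edge learner succeeds with $n\ge V^{c-1+\varepsilon}$ samples if half have cutoff $\lfloor\varepsilon V/2\rfloor$ and half have no cutoff.*
2. *If $n\le V^{c-1-\varepsilon}$, then every learner fails for every choice of cutoffs. The edge learner fails even if the $n$ traces are picked by a teacher who knows $\pi$.*

Since $\inf_\alpha\beta(\alpha)>c-1$, the edge learner with two suitable cutoffs beats every learner with one cutoff by a polynomial factor.

## 5 related work and discussion

**Learning from reasoning traces.** The model, sampling scheme and coverage criterion are due to Nadgir et al. (2026), the closest earlier work. Li (2026) gives optimal PAC rates for deterministic, realizable chain-of-thought learning. Henry et al. (2026) give generalization bounds for transformers that trade sample size against training length. Our results concern a random set of valid traces and give matching exponents as functions of the cutoff.

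**Helpful distribution shift.** Medvedev et al. (2025) show that changing training proportions can improve the rate of memorization, and connect this to skill composition. The gain from short traces is an instance of their principle. Here the edge frequencies arise from the graph and are controlled only through the cutoff.

**Increasing paths.** Lavrov and Loh (2014) and Angel et al. (2018) study long increasing paths under random edge orderings. Our encoding of two paths by a three-letter word follows Lavrov and Loh. Casteigts et al. (2020) find reachability thresholds in random temporal graphs. Broutin et al. (2023) show that, at the threshold, shortest and longest increasing paths between typical vertices have asymptotically equal length. The same phenomenon underlies the second term of $\gamma$. We also use Janson's inequality and the planting method, as in Achlioptas and Coja-Oghlan (2008).

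**What remains open.** For $\alpha>\alpha_c$, we only place the best learner's exponent between $c-1+\alpha/2$ and $c-1+\alpha$. We do not treat $c=2$ or growing $c$, $S$ and $N$. Our upper bounds concern the edge learner, not trained transformers. The transformer experiments on these graphs have $V\le12$ and vary $c$, $S$ and $N$, so their fitted exponents do not test our formula.

## A mathematical results about randomly ordered de bruijn graphs

### A.1 notation and elementary estimates

Put $M=V^{c-1}$, $\Lambda=\ln M$ and $r=\lceil\Lambda^{2/3}\rceil$. Fix a small $\delta\in(0,1/10)$. An event holds *w.h.p.*, is *likely*, or is *very likely* if it fails with probability $o(1)$, $V^{-\Omega(1)}$, or $V^{-\omega(1)}$, respectively.

Condition on the start and answer nodes, and give them times $0$ and $V$. Generate $\pi$ by giving each inner node $u$ an independent uniform time $t_u\in[0,V]$.

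A *junction* is a word of length $c-1$. The *tail* and *head* of a node are its prefix and suffix of that length. A *route* is a sequence of nodes in which each head equals the next tail. Its length is its number of nodes. A *chain* is a route of inner nodes with increasing times.

For $\ell\ge c-1$, routes of length $\ell$ from junction $w$ to junction $w'$ correspond to strings $wzw'$, and there are $V^\ell/M$ of them. For smaller $\ell$ there is at most one. Define
$$\mu(\ell,T)=\frac{T^\ell}{M\,\ell!},\qquad\text{so that}\qquad\sum_j\mu(j,T_1)\mu(\ell-j,T_2)=\frac{\mu(\ell,T_1+T_2)}M.\tag{1}$$

**Random routes.** Let $c\le\ell\le3V$, and let $X$ be a set of $O(r)$ junctions other than $w,w'$. A uniform route from $w$ to $w'$ likely has distinct inner nodes and avoids $X$. To see this, note that each node or intermediate junction contains a token of $z$, and all but $O(1)$ lie inside $z$. Two nodes coincide with probability $V^{-c}$ if one lies inside $z$, and with probability at most $1/V$ otherwise. A union bound gives failure probability
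$$O(\ell^2V^{-c}+r\ell/M+r/V)=O(r/V).\tag{2}$$

**Waiting times.** Let $\tau^+(w,t)$ be the least $\tau$ such that $t+\tau$ is an integer and at least $2r$ inner nodes with tail $w$ have times in $(\lceil t\rceil,t+\tau)$. Define $\tau^-(w,t)$ symmetrically, going backward in time and using nodes with head $w$. Suppose all but $o(V)$ of the $V$ relevant nodes have independent uniform times. For $y=O(\Lambda)$, provided the window of duration $y$ lies in $[0,V]$, the binomial distribution gives
$$\Pr(\tau^\pm>y)\le O(\Lambda)^{2r}e^{-(1-o(1))y}=V^{o(1)}e^{-y}.\tag{3}$$

**Typical lengths.** For a cutoff $L$, let $Z_L$ count the traces of length at most $L$, and put $\bar Z_L=\sum_{\ell\le L}\mu(\ell,V)$. Suppose $a=\min(L/V,1)\to\alpha>0$, and let
$$\mathcal L=\{\ell\le L:|\ell-aV|\le V^{2/3}\}.$$
Comparing consecutive terms shows that lengths outside $\mathcal L$ contribute $V^{-\omega(1)}\bar Z_L$ to the sum. For $\ell\in\mathcal L$ and $0\le i,y=O(\Lambda)$,
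$$\mu(\ell-i,V-y)=V^{o(1)}\alpha^ie^{-\alpha y}\mu(\ell,V).\tag{4}$$

**The Poisson model.** In this auxiliary model, each node occurs at the times of an independent Poisson process of rate $1/V$. Chains are made of occurrences. A configuration of $j$ distinct occurrences has density $V^{-j}$ here, and density $V^{-j}$ or $0$ in the true model. Expected counts of configurations in the Poisson model are therefore upper bounds for the true ones.

### A.2 chains are plentiful

Call $(\ell,T)$ *admissible* if $T\le V$ and one of the following holds:

- $(1+\delta)\Lambda\le\ell\le T+T^{3/4}$;
- $T\ge V/4$ and $\Lambda/3\le\ell\le5T/4$.

For large $V$, Stirling's formula shows that admissible pairs satisfy
$$\frac{\ell+1}{2T}\le\frac23,\qquad T^{\ell-c}\ge M\,\ell!.\tag{5}$$
In the first case, $T^{\ell-c}/\ell!\ge e^{(1-o(1))\ell}$. In the second, use $4e/5>1$ when $\ell\ge\Lambda^2$, and $T/\ell\ge\sqrt V$ otherwise.

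**Lemma 5.** *Let $(\ell,T)$ be admissible, and let $U,U'$ be sets of $R\le\Lambda^2$ junctions each. In the Poisson model, consider chains of length $\ell$ from $U$ to $U'$ within an interval of duration $T$. Their expected number is $\nu=R^2\mu(\ell,T)$. The expected number of ordered pairs of them that share an occurrence is $O(\nu^2/R)$.*

*Proof.* Suppose $P$ and $Q$ share exactly $k\ge1$ occurrences, and put $m=\ell-k$. Listing all occurrences in time order gives a word with $m$ letters P, $m$ letters Q and $k$ common letters. The common letters cut it into blocks of sizes $n_0,\dots,n_k$. Let $d_j\ge n_j/2$ be the larger of the two letter counts in block $j$. Each assignment of nodes to the word contributes $(T/V)^{2\ell-k}/(2\ell-k)!$.

To count assignments, exchange pieces so that the first route takes the shorter piece in every block and the second takes the longer one. Both routes still run from $U$ to $U'$. Their lengths satisfy $\ell_1+\ell_2=2\ell$ and $\ell_2\ge\ell$.

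Suppose first that $\ell_1\ge c-1$. The first route has $R^2V^{\ell_1}/M$ choices. In the string $wzw'$ of the second route, the common nodes fix
$$k-(c-1)+\sum_{j=0}^k\min(d_j,c-1)$$
tokens of $z$. They also fix $w$ if $n_0=0$, and $w'$ if $n_k=0$. Define $g_j(n)=V^{-\min(n/2,\,c-1)}$, except that $g_0(0)=g_k(0)=1/R$. The word's contribution, divided by $\nu^2$, is at most
$$\frac{\ell!^2}{T^k(2\ell-k)!}\,M\prod_jg_j(n_j).$$
There are $\binom{2m}m$ words with given block sizes. The total is thus at most $\sum_k\phi_kH_k$, where
$$\phi_k=\prod_{i=1}^k\frac{(m+i)^2}{T(2m+i)},\qquad H_k=M\sum_{n_0+\dots+n_k=2m}\ \prod_jg_j(n_j).$$
Since $(m+i)^2\le(2m+i)(m/2+i)$, the AM–GM inequality and (5) give
$$\phi_k\le\Big(\frac{\ell+1}{2T}\Big)^k\le(2/3)^k.$$
When $m<c$ we also have $\phi_k\le\ell!/T^k\le1/M$.

Put $\eta=\sum_{n=1}^{2\ell}g_j(n)$, which is $O(V^{-1/2})$ because $c\ge3$. Put $\theta_k=(1/R+\eta)(1+\eta)^k$.

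If some $n_j\ge2c-2$, then $Mg_j(n_j)=1$. This block size is determined by the others, and at least one of the others belongs to an end block. Such terms contribute at most $(k+1)\theta_k$ to $H_k$.

The remaining terms contribute at most $M\theta_k$, and also at most $MV^{-m}(k+1)^{2m}$. Use the first bound when $k\ge\Lambda^2$ or $m<c$. Otherwise the second bound is $V^{-1+o(1)}$. Summing gives $\sum_k\phi_kH_k=O(1/R)$.

Finally, suppose $\ell_1<c-1$. There are $\ell^{O(1)}$ such words, since they have boundedly many blocks and boundedly many minority letters. Our count of first routes may now be too small by a factor $M$. However, two different blocks have $d_j\ge c-1$, one dominated by P and one by Q, and they supply a factor $M^{-2}$. Each word therefore contributes at most $\ell!^2/(2\ell-k)!=\ell^{O(1)}4^{-\ell}$. Their total is $V^{-\Omega(1)}$. ∎

**Lemma 6.** *Very likely, the following holds for all junctions $w,w'$, all $s<t$ in $[0,V]$ and all $\ell$. If*
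$$T=t-s-\tau^+(w,s)-\tau^-(w',t)-2r$$
*and $(\ell,T)$ is admissible, then at least $\mu(\ell,T)$ chains of length $\ell+4$ run from $w$ to $w'$ within $(s,t)$.*

*Proof.* It suffices to treat integer $s,t$. There are polynomially many cases, so fix one.

Reveal the times of all nodes with tail $w$ or head $w'$. This determines $s_1=s+\tau^+(w,s)$ and $t_1=t-\tau^-(w',t)$. Choose a set $U_1$ of $r$ junctions reached from $w$ in one step during $(s,s_1)$. Choose $U_1'$ symmetrically for $w'$. We can take both sets to avoid $w,w'$. Put $X=\{w,w'\}\cup U_1\cup U_1'$.

The $rV$ nodes with tails in $U_1$ have distinct heads, because $c\ge3$. All but $O(r)$ are inner and have heads outside $X$, and their times are unrevealed. Reveal them. Very likely at least $R=\lfloor r^2/2\rfloor$ fall in $(s_1,s_1+r)$. Let $U$ consist of $R$ of their heads, and construct $U'$ symmetrically.

Let $Y$ count chains of length $\ell$ from $U$ to $U'$ within $(s_1+r,t_1-r)$ that have distinct inner nodes and avoid $X$. Each extends to a different chain of the required kind. These chains use only unrevealed nodes, so (2) gives $\mathbb EY=(1-o(1))\nu$ with $\nu=R^2\mu(\ell,T)$.

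We use the inequality of Janson (1990). Suppose the elements of a finite set are selected independently, and $Y'$ counts the members of a family of subsets that are fully selected. Let $\Delta$ be the expected number of ordered intersecting pairs of fully selected members, including identical pairs. Then
$$\Pr(Y'\le\mathbb EY'/2)\le\exp\big(-(\mathbb EY')^2/(8\Delta)\big).$$

To apply it, cut time into slots of duration $1/J$, and count only chains whose nodes lie in distinct slots. Compare with the model in which each node occupies each slot independently with probability $p=1/(JV)$.

Fix the slots of all nodes but one. The count is a constant plus a sum of nonnegative numbers $y_\sigma$ over the slots $\sigma$ occupied by that node. For $\lambda>0$ and $x_\sigma=1-e^{-\lambda y_\sigma}$,
$$1-p\sum_\sigma x_\sigma\le\prod_\sigma(1-px_\sigma).$$
So switching nodes to the independent model, one at a time, can only increase the Laplace transform of the count.

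As $J\to\infty$, the mean in the independent model tends to $\mathbb EY$, and Lemma 5 gives $\limsup\Delta=O(\nu^2/R)$. With $\lambda=R/\nu$, Janson's inequality therefore gives $\mathbb Ee^{-\lambda Y}\le e^{-\Omega(R)}$. Hence
$$\Pr(Y<\mu(\ell,T))\le e^{1/R-\Omega(R)}=V^{-\omega(1)}.\qquad∎$$

Fix one start node and one answer node. W.h.p. the waiting time from the head of the first at time $0$, and back from the tail of the second at time $V$, are at most $4r$. From now on we work on this event and that of Lemma 6.

For $\alpha>0$, call a trace *regular* for cutoff $L$ if:

- its length is in $\mathcal L$;
- it has $at\pm2V^{2/3}$ inner nodes before each time $t$;
- no token occurs in it more than $\sqrt V$ times.

**Lemma 7.** *If $\alpha>0$, then w.h.p. $Z_L=V^{o(1)}\bar Z_L$, and a sample is irregular with probability $V^{-\omega(1)}$. If $\Lambda/2\le L=o(V)$, then w.h.p. $Z_L\ge V^{-5}\bar Z_L$.*

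*Proof.* We have $\mathbb EZ_L\le SN\bar Z_L+O(1)$, so Markov's inequality gives the upper bound. Lemma 6 gives at least $\mu(\ell-4,V-10r)$ traces of each length $\ell\in\mathcal L$. The lower bound follows from (4).

A uniform route with length in $\mathcal L$ and sorted uniform times is very likely regular, by Chernoff bounds. The expected number of irregular traces of length at most $L$ is thus $V^{-\omega(1)}\bar Z_L$, and Markov's inequality applies again.

For $L=o(V)$, use Lemma 6 for the single length $L$, together with $\bar Z_L\le2\mu(L,V)$. ∎

### A.3 test traces contain rare nodes and edges

A *test trace* is a fresh sample with no cutoff. Write its nodes as $u_0,\dots,u_{\ell+1}$ and their times as $t_0,\dots,t_{\ell+1}$. A node or edge is *central* if its times lie in $[V/3,2V/3]$. Put $h=\sqrt\Lambda$.

An inner node $u_i$ is *fragile* if $t_{i+1}\le t_i+1$ and its tail cannot be reached from a start node by time $h$. The head of a start node counts as reached at time $0$. A node $u$ is *$x$-idle* if no node whose head is the tail of $u$ has its time in $(t_u-x,t_u)$.

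The *delay* of the edge $(u_i,u_{i+1})$ is
$$y_i=\tau^-(\operatorname{tail}u_i,t_i)+(t_{i+1}-t_i)+\tau^+(\operatorname{head}u_{i+1},t_{i+1}),$$
where the first term is omitted if $t_i<(1+3\delta)\Lambda$.

**Lemma 8.** *Fix $K\ge4$. W.h.p. a test trace has the following properties.*

*(a) If $t_i\le V/2$ then $y_i\le(1+\delta)\ln V$. If $t_i\le K\Lambda$ then $y_i\le\delta\ln V$. At most $(1+4\delta)\Lambda$ inner nodes precede time $(1+3\delta)\Lambda$.*

*(b) Some central edge has $t_{i+1}-t_i\in[x,x+1]$ for $x=(1-\delta)\ln V$.*

*(c) At least $V/10$ central nodes are fragile. Some fragile central node is $x$-idle for $x=(\frac12-\delta)\ln V$.*

*(d) For $k=\lceil(1-3\delta)\Lambda\rceil$, we have $t_k\ge(1-4\delta)\Lambda$. There is a fragile $u_i$ with $i\ge k$ and $t_i\le\Lambda$ such that every trace through $u_i$ has $u_1,\dots,u_i$ as its first inner nodes.*

*Proof.* Consider the following planted experiment. Give all inner nodes independent uniform *background* times. Choose uniform start and answer nodes, a Poisson length $\ell$ of mean $V$, and a uniform route of that length between them. Overwrite the times on this route by sorted uniform times.

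By (2), it is likely that $c\le\ell\le3V$ and the route has distinct inner nodes. For any property, the expected number of traces with length in this range that violate it is at most $SN\bar Z_\infty$ times its planted failure probability. Other lengths are negligible. By Lemma 7, it suffices to show that (a)–(d) are likely in the planted experiment. There the times $t_i$ form a Poisson process of rate one.

(a) Condition on the planted trace, which is very likely regular. Each junction then meets $O(\sqrt V)$ planted nodes, so (3) applies. After ignoring at most one node, the two waiting times in $y_i$ depend on disjoint sets of nodes. The gap $t_{i+1}-t_i$ has an exponential tail. Thus
$$\Pr(t_i\le V/2,\ y_i>y)\le V^{o(1)}e^{-y}\qquad\text{for }y\le2\ln V.$$
Take union bounds over $O(V)$ indices for the first claim and $O(\Lambda)$ indices for the second. The third is a Poisson tail bound.

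(b) Very likely all indices in $I=[0.4V,0.6V]$ give central nodes and edges. Each has a gap in $[x,x+1]$ independently with probability $\Omega(V^{-1+\delta})$.

(c) Very likely at least $V/10$ indices in $I$ have $t_{i+1}\le t_i+1$, because $0.2(1-1/e)>0.1$.

Likely fewer than $\Lambda$ planted nodes precede time $h$. Every junction reached by time $h$ is then reached by a background chain in $[0,h]$ from the head of a start node or of one of the first $\lceil\Lambda\rceil$ planted nodes. The expected number of junctions of the latter kind is $O(\Lambda e^h)=V^{o(1)}$. The tails of the $u_i$ with $i\in I$ are uniform and independent of this set. With probability $1-V^{1+o(1)}/M$, none belongs to it. This proves the first claim.

Considering even indices shows that very likely at least $\sqrt V$ indices in $I$ have both $t_i-t_{i-1}\ge x$ and $t_{i+1}-t_i\le1$. Keep $\lceil\sqrt V\rceil$ of them. Their tails are likely distinct. Each of these nodes is then $x$-idle independently, with probability at least $(1-x/V)^V\ge V^{-1/2+\delta}/2$. Very likely one of them is.

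(d) Put $y=(1-\delta)\Lambda$ and consider the indices $k\le i\le(1-2\delta)\Lambda$. Likely all have $t_i\le y$, and one has $t_{i+1}\le t_i+1$. It is also likely that $t_{k-1}\ge(1-4\delta)\Lambda$ and $t_{\lceil\Lambda\rceil}>y$.

Let $W$ contain the heads of the start nodes and of $u_1,\dots,u_{\lceil\Lambda\rceil}$. Likely the latter heads differ from one another and from the former. The expected number of nonempty background chains within $[0,y]$ between junctions of $W$ is
$$O(\Lambda^2)\,(e^y/M+y/V)=V^{-\Omega(1)}.$$
If there is none, a chain from a start node to the tail of $u_i$ within $[0,t_i]$ uses only planted nodes. By distinctness it is $u_1,\dots,u_{i-1}$. Since $t_{i-1}>h$, the chosen node is also fragile. ∎

**Lemma 9.** *Let $P$ be a test trace and $Q$ a sample with cutoff $L$, where $\alpha>0$. Fix $0\le x=O(\Lambda)$ and $1\le k=O(\Lambda)$. Count only outcomes in which each trace is regular for its own cutoff. W.h.p. the following hold conditionally on the times.*

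*(a) The expected number of shared central edges with gap in $[x,x+1]$ is at most $V^{1+o(1)}e^{-(1+\alpha)x}/M$.*

*(b) The expected number of shared central $x$-idle nodes is at most $V^{1+o(1)}e^{-(2+\alpha)x}/M$.*

*(c) The probability that they have the same first $k$ inner nodes, with $x\le t_k\le\Lambda$, is at most $V^{o(1)}\alpha^ke^{-\alpha x}$.*

*Proof.* We bound the expected number of pairs of traces with a marked common part. The claims then follow from Markov's inequality and division by $Z_\infty Z_L$, using Lemma 7.

Pass to the Poisson model, and fix the common part and its times. The portions before and after it are independent. Regularity makes the length and duration of every such portion admissible. By Lemma 5 with $R=1$ and Cauchy–Schwarz, the expected product of two chain counts on one side is at most a constant times the product of their means. Up to a constant, we may therefore sum over $P$ and $Q$ separately.

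(a) Summing over the marked edge and integrating over its times gives a factor at most $V^{c+1}\cdot V/V^2=VM$. By (1) and (4), the sum over $P$ is at most $V^{o(1)}e^{-x}\bar Z_\infty/M$. The sum over $Q$ is at most $V^{o(1)}e^{-\alpha x}\bar Z_L/M$.

(b) The marked node $u$ gives a factor at most $V^c=VM$. Both preceding chains end by time $t_u-x$, so the two sums have the same bounds as in (a). There is one more factor, which we take before passing to the Poisson model. Given the times on $P\cup Q$, regularity leaves $V-O(\sqrt V)$ independent nodes whose head is the tail of $u$. They all avoid $(t_u-x,t_u)$ with probability $(1+o(1))e^{-x}$.

(c) Common prefixes ending at time $t$ have total density at most $St^{k-1}/(k-1)!$. By (4), the continuations of $P$ contribute at most $V^{o(1)}e^{-t}\bar Z_\infty$. Those of $Q$ contribute at most $V^{o(1)}\alpha^ke^{-\alpha x}\bar Z_L$. Finally, $\int_0^\infty e^{-t}t^{k-1}\,dt=(k-1)!$. ∎

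**Lemma 10.** *For any cutoffs, if w.h.p. a test trace has a fragile node absent from the training set, then every learner fails.*

*Proof.* Condition on the training set $\mathcal D$. Fix a sequence $P$ that is a trace for some choice of times. For each inner node $u$ of $P$ absent from $\mathcal D$, define two events:

- $A_u$: the sequence $P$ is a trace and $u$ is fragile in it.
- $A_u'$: time decreases at the step of $P$ into $u$ and increases at every other step.

The events $A_u'$ are disjoint.

Fix all times except $t_u$, and suppose $A_u$ is still possible. Whether the tail of $u$ is reached by time $h$ does not depend on $t_u$, because a route using $u$ has already reached that tail. So the tail is not reached by time $h$, and the predecessor of $u$ in $P$ has time above $h$. The event $A_u$ confines $t_u$ to an interval of length at most one, while every $t_u\in(0,h)$ gives $A_u'$.

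For $t_u\in(0,h)$, no trace passes through $u$. The traces that avoid $u$ do not depend on $t_u$. Hence these values minimize every $Z_L$ and maximize the likelihood of $\mathcal D$, including any blanks. It follows that
$$\Pr(A_u\mid\mathcal D)\le\frac1h\Pr(A_u'\mid\mathcal D),\qquad\text{and so}\qquad\Pr\Big(\bigcup_uA_u\Bigm|\mathcal D\Big)\le\frac1h.$$

Given $\mathcal D$, the learner's output is independent of the times. Its expected total mass on traces with an absent fragile node is therefore at most $1/h$. These traces add at most $10/h\to0$ to its expected coverage. The other traces add $o(1)$ by assumption. ∎

### A.4 proofs of the main results

**Proof of Theorem 1.** For success, let $p_e$ be the probability, given the times, that one sample contains the edge $e$. Fix $K\ge4/\alpha$ and a test trace satisfying Lemma 8(a). Reversing strings and time preserves the model, up to exchanging $S$ and $N$. So it suffices to treat edges $e=(u_i,u_{i+1})$ with $t_i\le V/2$. We claim that
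$$p_e\ge\begin{cases}V^{-(c-1+\alpha)-O(\delta)}&\text{if }t_i\ge K\Lambda,\\ M^{-(\alpha-\ln\alpha)-O(\delta)}&\text{if }t_i<K\Lambda.\end{cases}\tag{6}$$
By Lemma 7, it suffices to find this multiple of $\mu(\ell,V)$ traces through $e$ of each length $\ell\in\mathcal L$.

Suppose $t_i<(1+3\delta)\Lambda$. Keep the test trace up to $u_{i+1}$ and continue it using Lemma 6. By (4), the number of resulting traces is at least
$$\mu(\ell-i-5,\ V-t_i-y_i-6r)=V^{o(1)}\alpha^ie^{-\alpha(t_i+y_i)}\mu(\ell,V).$$
Both $i$ and $t_i+y_i$ are at most $(1+4\delta)\Lambda$, which gives (6).

Otherwise, apply Lemma 6 on both sides of $e$. The two durations satisfy
$$t_i-y_i-6r\le T_1\le t_i,\qquad T_2\ge V/3,\qquad V-y_i-6r\le T_1+T_2\le V.$$
Let $\xi$ be binomial with parameters $\ell-10$ and $T_1/(T_1+T_2)$. Its mean is $aT_1+O(T_1^{2/3})$. Let $\rho$ be the probability that $(\xi,T_1)$ and $(\ell-10-\xi,T_2)$ are both admissible. Summing over these splits gives at least
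$$\frac\rho M\,\mu(\ell-10,T_1+T_2)\ge V^{-o(1)}\frac{\rho\,e^{-\alpha y_i}}M\,\mu(\ell,V)$$
traces through $e$. There are two cases.

1. If $t_i\ge K\Lambda$, then $T_1\ge3\Lambda/\alpha$. Chebyshev's inequality gives $|\xi-aT_1|\le T_1^{3/4}$ with probability $1-o(1)$, so $\rho=1-o(1)$. Since $y_i\le(1+\delta)\ln V$, we obtain (6).

2. If $(1+3\delta)\Lambda\le t_i<K\Lambda$, then $y_i\le\delta\ln V$ and $T_1\ge(1+2\delta)\Lambda$. The split $j=\lceil\max\{(1+\delta)\Lambda,\alpha T_1\}\rceil$ is admissible. With $\zeta=\alpha T_1/j$, Stirling's formula gives
$$\Pr(\xi=j)=V^{o(1)}e^{-j(\zeta-1-\ln\zeta)}.$$
Either $\zeta=1-o(1)$, or $j=\lceil(1+\delta)\Lambda\rceil$ and $\alpha\le\zeta\le1$. Thus $\rho\ge M^{-(1+\delta)(\alpha-1-\ln\alpha)-o(1)}$, which gives (6).

If $n\ge V^{\gamma(\alpha)+\varepsilon}$, choose $\delta$ so small that $np_e\ge V^{\varepsilon/2}$ for every edge of the test trace. A union bound over its $O(V)$ edges shows that w.h.p. all are seen. The edge learner succeeds.

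For failure, first let $n\le V^{c-1+\alpha-\varepsilon}$. By Lemma 7, w.h.p. the test trace and all samples are regular. By Lemma 9(a), the edge from Lemma 8(b) is seen with probability at most
$$nV^{-(c-1+\alpha)+2\delta+o(1)}+o(1).$$
This vanishes for small $\delta$. The other term of $\gamma$ follows from Theorem 3, proved below without using Theorem 1. ∎

**Proof of Proposition 2.** Lemma 7 gives the typical length. The expected number of chains of length $j$ from a given junction within duration $T$ is at most $T^j/j!$. So w.h.p. $L_{\max}\le3V$, and every chain from a start node within $[0,5\Lambda]$ has length at most $15\Lambda$.

By (3) and a union bound over junctions and integer times, w.h.p. $\tau^-(w,t)\le2\Lambda+1$ for all $w$ and all $t\ge5\Lambda$. Lemma 6 then connects a start node to every inner node later than $5\Lambda$, by a chain of length $\lfloor2\Lambda\rfloor+4$. The symmetric statements hold for answer nodes.

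Every edge of $D_\pi$ therefore lies on a trace of length $O(\Lambda)$. Moreover, every forward edge with both times in $[5\Lambda,V-5\Lambda]$ belongs to $D_\pi$. By Chebyshev's inequality, both these edges and all forward edges number $(\frac12+o(1))V^{c+1}$ w.h.p. ∎

**Proof of Theorem 3.** By Lemma 10, it suffices to find a fragile node of the test trace that is w.h.p. unseen.

Let $\alpha>0$. As $n$ is polynomially bounded, w.h.p. the test trace and all samples are regular. By Lemma 9(b), the idle node of Lemma 8(c) is seen with probability at most
$$nV^{-(c-1+\alpha/2)+3\delta+o(1)}+o(1).$$
By Lemma 9(c), the node of Lemma 8(d) is seen with probability at most
$$nM^{-(1-4\delta)(\alpha-\ln\alpha)+o(1)}+o(1).$$
If $n\le V^{\beta(\alpha)-\varepsilon}$ and $\delta$ is small, one of these bounds vanishes.

Now let $L=o(V)$. A sample containing the node of Lemma 8(d) has at least $k\ge\Lambda/2$ inner nodes by time $\Lambda$. This is impossible if $L<k$. Otherwise the expected number of such traces of length at most $L$ is at most
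$$SN\bar Z_L\binom Lk\Big(\frac\Lambda V\Big)^k\le SN\bar Z_L\Big(\frac{2eL}V\Big)^k=V^{-\omega(1)}\bar Z_L.$$
By Lemma 7, w.h.p. none appears among polynomially many samples. ∎

**Proof of Theorem 4.** For the first part, take $K=8/\varepsilon$. If $t_i<K\Lambda$, apply (6) to the unrestricted samples, for which $\alpha=1$. If $K\Lambda\le t_i\le V/2$, apply it to the short samples, for which $\alpha=\varepsilon/2$. Treat the other half of the test trace symmetrically. Every edge then has probability at least $V^{-(c-1+\varepsilon/2)-O(\delta)}$ under one of the two cutoffs. For small $\delta$, w.h.p. all its edges are seen.

For the second part, let $u$ be a central node. Let $q_u$ be the probability, given the times, that a test trace is regular and contains $u$. Lemma 9(b), with $x=0$ and $L=\infty$, gives $\sum_uq_u^2\le V^{1+o(1)}/M$ w.h.p.

By Proposition 2, any $n$ traces contain at most $3nV$ inner nodes. By Cauchy–Schwarz, the expected number of central nodes of a regular test trace that lie among them is at most
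$$\Big(3nV\sum_uq_u^2\Big)^{1/2}\le V^{1-\varepsilon/2+o(1)}.$$
This bound holds however the $n$ traces are chosen. By Lemma 8(c), the test trace w.h.p. has at least $V/10$ fragile central nodes, so w.h.p. one is unseen. The edge learner therefore fails for any teacher. For samples with any cutoffs fixed in advance, Lemma 10 shows that every learner fails. ∎
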